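\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{lmodern,microtype,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\DeclareMathOperator{\rs}{rsl}
\DeclareMathOperator{\srs}{s-rsl}
\DeclareMathOperator{\opt}{opt}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}}

\title{On Approximating the Resilience of Sparsity Patterns:\\
Algorithms and Matching Lower Bounds under ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an $n\times m$ sparsity pattern of structural rank $n$, and let $\lambda$ be the least number of $\star$-entries whose removal lowers the rank, so that $\lambda-1$ is its degree of resilience. Belabbas, Chen and Zelazo asked how to compute this degree and how to raise it by adding entries. They answered both questions for a more restrictive notion, strong resilience. We treat resilience itself, which is NP-hard to compute. We give a deterministic polynomial-time algorithm that finds $O(\lambda^{3/2}\sqrt n)$ entries whose removal lowers the rank. Given a target $K$ for $\lambda$, a second algorithm adds no more entries than are needed to reach $K$, and reaches $\Omega((K/\sqrt n)^{2/3})$. Assuming the Exponential Time Hypothesis (ETH), both guarantees are optimal up to factors $n^{\varepsilon}$ throughout their nontrivial range: for every $\theta\in[0,1/3]$, no polynomial-time algorithm distinguishes $\lambda\le n^{\theta+\varepsilon}$ from $\lambda\ge n^{(1+3\theta)/2-\varepsilon}$, even for square patterns.
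\end{abstract}

\section{Introduction}

Many properties of a networked system depend on an interconnection matrix having full rank. The network fixes which entries of this matrix may be nonzero, and a failed link forces one more entry to vanish. A designer thus wants to know how many failures the rank can withstand, and where new links should be placed to increase this number.

Belabbas, Chen and Zelazo~\cite{BCZ} formulated these questions as three problems on sparsity patterns, each posed for two measures. \emph{Resilience} is the number of arbitrary failures that the rank survives. \emph{Strong resilience} counts disjoint full-rank subpatterns, and is a lower bound on resilience. Their main theorems~\cite[Theorems 3, 8 and 9]{BCZ} solve the three problems in polynomial time for strong resilience. In this paper we give guarantees for all three problems for resilience, together with lower bounds under ETH.

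Outside of control theory, resilience plus one is known, for square patterns, as the \emph{matching preclusion number} of a bipartite graph~\cite{BHVY}. Computing it is NP-hard~\cite{ZRP,LMMP}, a fact which was carried over to structural controllability in~\cite{ZZ}. Its linear relaxation, rounded down, is the number of disjoint perfect matchings~\cite{LZ}, and so leads back to strong resilience. A more general problem, with costs on the matching edges, is NP-hard to approximate within $1.36$~\cite{BTV}. The related problem of flow interdiction on $n$ nodes has a $2(n-1)$-approximation and inherits hardness from Densest $k$-Subgraph~\cite{CZ}. On the design side, Hommelsheim, M\"uhlenthaler and Schaudt~\cite{HMS} showed that the least number of new edges protecting a perfect matching against \emph{one} failure can be approximated within a logarithmic factor, and no better unless $\mathrm P=\mathrm{NP}$. We know of no published sublinear approximation ratio for the matching preclusion number of bipartite graphs, nor of a published polynomial lower bound on that ratio.

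\subsection{Problem motivation}

Strong resilience can underestimate resilience by a factor linear in the size of the pattern. The next example is that of~\cite[Theorem 3.13]{LZ} with one entry removed.

\begin{example}\label{ex:gap}\normalfont
Let $n=3d$. Split the rows into sets $R_1,R_2$ of sizes $2d,d$, and the columns into sets $C_1,C_2$ of sizes $d,2d$. Fill $R_1\times C_1$ and $R_2\times C_2$ with $\star$-entries, and place $2d-1$ further $\star$-entries in distinct rows and columns of $R_1\times C_2$. Every nonzero term of the determinant uses $d$ of these further entries. No two terms are therefore disjoint, and the strong resilience is $0$. Yet the rank survives any $d-1$ failures: $d$ of the further entries remain, and each of the two full $d\times d$ blocks that complete them has $d$ disjoint terms. \qed
\end{example}

A design based on strong resilience would regard this pattern as unprotected. We therefore need algorithms that address resilience directly.

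\subsection{Problem formulation and contributions}

A \emph{sparsity pattern} of size $n\times m$, with $m\ge n$, is the space of real matrices that vanish outside a given set of $\star$-entries. Its \emph{rank} is the largest rank of a matrix in it. We identify the pattern with the bipartite graph $G(n,m)=(V_\alpha\cup V_\beta,E)$ whose nodes are the \emph{rows} $\alpha_1,\dots,\alpha_n$ and the \emph{columns} $\beta_1,\dots,\beta_m$, and whose edges are the $\star$-entries. The rank is $n$ if and only if $G$ has a \emph{left-perfect matching}, that is, a matching covering all rows~\cite[Lemma 3]{BCZ}.

\begin{definition}[Blockers and resilience]
A \emph{blocker} of $G$ is a set $F\subseteq E$ such that $G-F$ has no left-perfect matching. We write $\lambda(G)$ for the least size of a blocker. The \emph{degree of resilience} is $\rs G:=\lambda(G)-1$. The \emph{degree of strong resilience} $\srs G$ is the largest number of disjoint left-perfect matchings, minus one.
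\end{definition}

In terms of $\lambda$, the problems of~\cite{BCZ} for resilience are the following:
\begin{enumerate}
\item[P1:] Determine $\lambda(G)$.
\item[P2:] For an integer $1\le K\le m$, find a smallest set $L$ of new edges with $\lambda(G+L)\ge K$. We denote its size by $\opt_K(G)$.
\item[P3:] For a budget $p$, find a set $L$ of at most $p$ new edges that maximizes $\lambda(G+L)$.
\end{enumerate}

Our algorithms are deterministic and run in polynomial time, with $K$ and $p$ part of the input. For P1, Theorem~\ref{thm:p1} finds a blocker of size $O(\lambda^{3/2}\sqrt n)$, together with a lower bound on $\lambda$. For P2, Theorem~\ref{thm:p2} adds at most $\opt_K(G)$ edges, with no loss in their number, and meets the lowered target $\Omega((K/\sqrt n)^{2/3})$. Corollary~\ref{cor:p3} gives the corresponding guarantee for P3. In particular, P1 and P3 are approximated within a factor $O(n^{2/3})$.

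Theorem~\ref{thm:hard} shows that, under ETH, the trade-off between $\lambda$ and $\lambda^{3/2}\sqrt n$ cannot be improved by a polynomial factor at any scale $\lambda=n^\theta$ with $0\le\theta\le1/3$. For larger $\lambda$, isolating one row already meets the bound. The lower bound applies to P1, to P2, and to estimating the optimal value of P3.

\section{Bipartite graphs, separations, and resilience}

\subsection{Background on graphs, constraints and expanders}

We write $[n]:=\{1,\dots,n\}$, and $\cN(X)$ for the set of neighbors of a set $X$ of nodes. In a digraph, $\cN^+$ and $\cN^-$ denote out- and in-neighbors. We use Hall's theorem, and the fact that maximum matchings and minimum node cuts are computable in polynomial time. We also use Carath\'eodory's theorem for cones: a sum of vectors in $\mathbb Q^\tau$ is a nonnegative combination of at most $\tau$ of them, and these can be found in polynomial time.

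The next two results are needed only for the lower bound. Recall that ETH asserts that 3SAT on $v$ variables cannot be solved in time $2^{o(v)}$. A \emph{binary constraint system} has $r$ variables, taking values in an alphabet $\Sigma$, and a nonempty list of constraints, each on two variables. We consider systems whose number of constraints is bounded by a computable function of $r$. Guruswami, Lin, Ren, Sun and Wu proved the following statement, known as the Parameterized Inapproximability Hypothesis. It is our only use of ETH.

\begin{lemma}[\cite{GLRSW}]\label{lem:pih}
Assume ETH. There is a constant $\gamma>0$ such that no algorithm with running time $g(r)|\Sigma|^{O(1)}$, for a computable $g$, distinguishes satisfiable binary constraint systems from those in which every assignment satisfies at most a fraction $1-\gamma$ of the constraints.
\end{lemma}

For a prime $q$, let $\cP_b$ be the space of polynomials in $\F_q[\xi]$ of degree less than $b$. To a polynomial $f$ we associate the set of $q$ points
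\[
\Lambda_b(f):=\{(y,\ f\bmod(\xi-y)^b)\mid y\in\F_q\}\subseteq\F_q\times\cP_b .
\]
The following is a form of the theorem of Kalev and Ta-Shma~\cite{KT} that multiplicity codes are lossless expanders. The Appendix contains a proof with the constants used here.

\begin{lemma}\label{lem:kt}
Let $1\le b\le\Delta$ and $h\ge1$ be integers, let $\cF\subseteq\cP_\Delta$, and let $S:=\bigcup_{f\in\cF}\Lambda_b(f)$. If $|S|<h^{b+1}$, then $|S|\ge(q-2h\Delta^2)|\cF|$.
\end{lemma}

\subsection{A directed view on resilience}\label{ssec:digraph}

A \emph{Hall pair} is a pair $(X,Y)$ with $X\subseteq V_\alpha$, $Y\subseteq V_\beta$ and $|X|>|Y|$. Its \emph{boundary} $\partial(X,Y)$ is the set of edges between $X$ and $V_\beta\setminus Y$. By Hall's theorem, a set of edges is a blocker if and only if it contains the boundary of a Hall pair.

\begin{lemma}\label{lem:degree}
Let $\delta$ be the least degree of a row. Then $\lambda(G)\le\delta$, with equality if $\delta\ge n$.
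\end{lemma}

\begin{proof}
The edges at any one row form a blocker. If $\delta\ge n$, a Hall pair with $|X|=x$ has $1\le x\le\delta$, and its boundary has at least $x(\delta-x+1)\ge\delta$ edges.
\end{proof}

We next pass to a square graph. Let $\bar G$ be obtained from $G$ by adding rows $\alpha_{n+1},\dots,\alpha_{2m+1}$ and columns $\beta_{m+1},\dots,\beta_{2m+1}$, and joining each new row to all $2m+1$ columns.

\begin{lemma}\label{lem:square}
We have $\lambda(\bar G)=\lambda(G)$. If $F$ is a blocker of $\bar G$ and $|F|\le m$, then $F\cap E$ is a blocker of $G$.
\end{lemma}

\begin{proof}
Let $(X,Y)$ be a Hall pair of $\bar G$ with $x\ge1$ new rows in $X$, and let $w\ge1$ be the number of columns outside $Y$. From $x+n\ge|X|>2m+1-w$ we get $x+w\ge m+2$. The boundary thus has at least $xw\ge m+1$ edges. Hence $F$ contains the boundary of a Hall pair with $X\subseteq V_\alpha$, and this $X$ violates Hall's condition in $G-F$. Conversely, every Hall pair of $G$ is one of $\bar G$ with the same boundary. Since $\lambda(G)\le m$, the equality follows.
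\end{proof}

Suppose that $G$ has a left-perfect matching, and number the columns so that it consists of the edges $(\alpha_i,\beta_i)$, $i\in[n]$. Let $\Gamma$ be the digraph on $V:=[2m+1]$ with an arc $ij$ for each edge $(\alpha_i,\beta_j)$ of $\bar G$. Every node carries a loop, and every node $i>n$ has arcs to all nodes. We regard sets of rows and sets of columns as subsets of $V$, and edges as arcs. A \emph{separation} is a partition $(A,W,B)$ of $V$, with possibly empty parts, such that no arc goes from $A$ to $B$.

\begin{lemma}\label{lem:sep}
Let $(X,Y)$ be a Hall pair of $\bar G$ with $|\partial(X,Y)|\le k$. Then $|Y\setminus X|<k$, and there is a separation $(A,W,B)$ with $|W|<2k$ for which the following hold:
\begin{enumerate}
\item $W$ contains $X\setminus Y$, $Y\setminus X$, and both ends of every arc of $\partial(X,Y)$;
\item $\cN^+(u)\cap B=\varnothing$ for all $u\in X$, and $\cN^-(v)\cap A=\varnothing$ for all $v\notin Y$.
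\end{enumerate}
\end{lemma}

\begin{proof}
The loops at the $x:=|X\setminus Y|$ nodes of $X\setminus Y$ lie in the boundary, so $|Y\setminus X|<x\le k$. Let $W$ consist of $Y\setminus X$ and the ends of the boundary arcs. Then $|W|<x+x+2(k-x)=2k$, and item~1 holds. Put $A:=X\setminus W$ and $B:=V\setminus(X\cup W)$. An arc with tail in $X$ either has its head in $Y\subseteq X\cup W$, or is a boundary arc and has both ends in $W$. This gives item~2, and shows that $(A,W,B)$ is a separation.
\end{proof}

Our blockers will come in part from the following notion, which is borrowed from the theory of directed tree-width~\cite{JRST}.

\begin{definition}[Guards]
A set $Z\subseteq V\setminus C$ \emph{guards} $C\subseteq V$ if every walk in $\Gamma-Z$ that starts and ends in $C$ lies entirely in $C$.
\end{definition}

\begin{lemma}\label{lem:guard}
Let $Z$ guard $C$. Then the following hold:
\begin{enumerate}
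\item If $P\subseteq C$ and $|P|=|Z|+1$, the arcs from $P$ to $C$ form a blocker of $\bar G$. So do the arcs from $C$ to $P$.
\item For every separation $(A,W,B)$, the set $(Z\cap A)\cup W$ guards $C\cap A$, and the set $(Z\cap B)\cup W$ guards $C\cap B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $R$ be the set of nodes outside $C$ that are reachable from $C$ in $\Gamma-Z$. All out-neighbors of $C\cup R$ lie in $C\cup R\cup Z$, and no arc goes from $R$ to $C$ because $Z$ guards $C$. Thus $(R\cup P,R\cup Z)$ is a Hall pair whose boundary is the set of arcs from $P$ to $C$. Exchanging the rows and columns of the square graph $\bar G$ reverses all arcs and preserves guards and blockers. This proves item~1.

For item~2, take a walk with both ends in $C\cap A$ that avoids $(Z\cap A)\cup W$. It starts in $A$ and avoids $W$, so it stays in $A$. It therefore avoids $Z$, and stays in $C$. The argument for $B$ is the same, since a walk that ends in $B$ and avoids $W$ lies in $B$.
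\end{proof}

\section{Main Results}

\subsection{Approximate solution to Problem P1}

\begin{theorem}\label{thm:p1}
Let $G(n,m)$ have a left-perfect matching. One can compute in polynomial time an integer $k$ and a blocker $F$ such that
\[
k\le\lambda(G)\le|F|\le\min\{192\,k^{3/2}\sqrt n,\ 34\,n^{2/3}k\}.
\]
\end{theorem}

The theorem follows from a test for a single value of $k$.

\begin{proposition}\label{prop:test}
Let $G(n,m)$ have a left-perfect matching, and let $1\le k\le n$. In polynomial time one can either find a blocker of size at most $192\,k^{3/2}\sqrt n$, or conclude correctly that $\lambda(G)>k$.
\end{proposition}

The test first groups most nodes into a few clusters that no Hall pair with a small boundary can divide, in the spirit of the minimum cut algorithm of~\cite{KaT}. It then removes perfect matchings repeatedly, but pays only for the edges at the few exceptional nodes.

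\begin{proof}
It suffices to find a blocker of $\bar G$. If it has at most $m$ edges we apply Lemma~\ref{lem:square}, and otherwise the edges at one row of $G$ form a smaller blocker. Put
\[
s:=2k,\qquad \tau:=\lceil\sqrt{n/k}\,\rceil\le2\sqrt{n/k}.
\]
Each blocker found below has size at most $\max\{16kn/\tau,\ 96k^2\tau\}\le192\,k^{3/2}\sqrt n$.

\step{Step 1: Splitting.}
We maintain disjoint sets $C\subseteq V$, called \emph{clusters}, each with a guard $Z_C$. At first the only cluster is $V$, with the empty guard. A node of a cluster $C$ is \emph{out-heavy} if it has at least $5s$ out-neighbors in $C$, and \emph{in-heavy} if it has at least $5s$ in-neighbors in $C$.

Suppose that a cluster $C$ has an out-heavy node $u$ and an in-heavy node $v$, possibly equal, and that some separation satisfies
\begin{equation}\label{eq:split}
|W|\le s,\qquad \cN^+(u)\cap B=\varnothing,\qquad \cN^-(v)\cap A=\varnothing .
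\end{equation}
We then replace $C$ by $C\cap A$ and $C\cap B$, with the guards given by item~2 of Lemma~\ref{lem:guard}. To test~\eqref{eq:split}, compute a smallest set $W$ meeting all paths from $\cN^+(u)$ to $\cN^-(v)$, including those of length zero, and let $A$ be the set reachable from $\cN^+(u)\setminus W$ in $\Gamma-W$.

Both new clusters have at least $4s$ nodes. Since $B\neq\varnothing$, we also have $A\subseteq[n]$. After $j$ splits there are therefore $j+1$ clusters, and at most one of them is not contained in $[n]$. Moreover, at most $sj$ nodes lie in no cluster, and
\begin{equation}\label{eq:guards}
\max_C|Z_C|\le sj,\qquad \sum_C|Z_C|\le2sj .
\end{equation}

Suppose that $\tau$ splits occur. By~\eqref{eq:guards}, at most $\tau/2$ clusters have $|Z_C|\ge4s$. So at least $\tau/2$ clusters lie in $[n]$ and have $|Z_C|+1\le4s\le|C|$. The smallest of them has at most $2n/\tau$ nodes. Item~1 of Lemma~\ref{lem:guard} gives a blocker of size at most $4s\cdot2n/\tau=16kn/\tau$, and we stop.

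From now on we assume that there are at most $\tau$ clusters and that none can be split.

\step{Step 2: Exceptional nodes.}
Suppose that a cluster $C$ has more than $|Z_C|$ nodes that are not out-heavy, or more than $|Z_C|$ nodes that are not in-heavy. Choosing $P$ among them in Lemma~\ref{lem:guard} gives a blocker of size at most $5s(|Z_C|+1)\le5s^2\tau=20k^2\tau$, and we stop.

Otherwise, call a node $i$ \emph{regular} if it lies in a cluster, denoted by $C(i)$, and is both out-heavy and in-heavy. By~\eqref{eq:guards}, at most $s\tau+4s\tau=10k\tau$ nodes are not regular.

\step{Step 3: Removing matchings.}
Let $U$ be the set of nodes that are not regular, and let $F:=\varnothing$. Let the $\mathbf e_C$ be unit vectors indexed by the clusters. Repeat the following round $3k$ times:
\begin{enumerate}
\item If $\bar G-F$ has no perfect matching, return $F$. Otherwise let $M$ be one. Let $M_0$ be the set of its arcs with an end in $U$, and let $M_1:=M\setminus M_0$.
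\item By Carath\'eodory's theorem, find $R\subseteq M_1$ with $|R|\le\tau$, and numbers $c_{ij}\ge0$, such that
\begin{equation}\label{eq:cara}
\sum_{ij\in M_1}(\mathbf e_{C(i)}-\mathbf e_{C(j)})=\sum_{ij\in R}c_{ij}(\mathbf e_{C(i)}-\mathbf e_{C(j)}).
\end{equation}
\item Add $M_0$ to $F$, and add the ends of the arcs of $R$ to $U$.
\end{enumerate}
If all $3k$ rounds are completed, report that $\lambda(G)>k$. Throughout, $|U|\le10k\tau+6k\tau=16k\tau$ and $|M_0|\le2|U|$. A returned blocker thus has at most $96k^2\tau$ edges.

\step{Correctness of the report.}
Suppose that all rounds are completed although some Hall pair $(X,Y)$ has $|\partial(X,Y)|\le k$. Let $(A,W,B)$ be as in Lemma~\ref{lem:sep}, and let $x,y\in\{0,1\}^V$ be the indicator vectors of $X,Y$. Put $\chi(C):=1$ if $X$ contains an out-heavy node of $C$, and $\chi(C):=0$ otherwise. Then
\begin{equation}\label{eq:sandwich}
x_i\le\chi(C(i))\le y_i\qquad\text{for every regular node } i .
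\end{equation}
The first inequality holds by definition. If the second failed, $C(i)$ would contain an out-heavy node $u\in X$ and the in-heavy node $v=i\notin Y$. Then $(A,W,B)$ would satisfy~\eqref{eq:split}, and $C(i)$ could be split.

The sets $M_0$ of different rounds are disjoint, so at most $k$ of them meet $\partial(X,Y)$. The sets of ends of $R$ in different rounds are also disjoint, so fewer than $2k$ of them meet $W$. Fix a round in which neither event occurs. Then no arc $ij$ of $M_0\cup R$ is a boundary arc, so $x_i\le y_j$ for all such arcs. At an end of an arc of $R$, the vectors $x$ and $y$ agree, so~\eqref{eq:sandwich} holds with equality. Hence $\chi(C(i))\le\chi(C(j))$ for all $ij\in R$. Since $M$ is a perfect matching, \eqref{eq:sandwich} and~\eqref{eq:cara} give
\begin{align*}
|X|-|Y|=\sum_{ij\in M}(x_i-y_j)
&\le\sum_{ij\in M_1}\bigl(\chi(C(i))-\chi(C(j))\bigr)\\
&=\sum_{ij\in R}c_{ij}\bigl(\chi(C(i))-\chi(C(j))\bigr)\le0 .
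\end{align*}
This contradicts $|X|>|Y|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p1}]
Let $F_0$ be the set of edges at a row of least degree $\delta$. If $\delta\ge n$, return $k=\delta$ and $F_0$, which is exact by Lemma~\ref{lem:degree}. Otherwise apply Proposition~\ref{prop:test} for $k=1,2,\dots$ until it finds a blocker. This happens for some $k\le\lambda(G)$. Return $k$ and the smaller of this blocker and $F_0$. Then $|F|\le192\,k^{3/2}\sqrt n$ and $|F|\le n$, so that $|F|\le(192\,k^{3/2}\sqrt n)^{2/3}n^{1/3}\le34\,n^{2/3}k$.
\end{proof}

\subsection{Approximate solutions to Problems P2 and P3}

In this subsection, $G(n,m)$ need not have a left-perfect matching. For $K\geq 1$, put
\[
\psi(K):=\begin{cases}\bigl(K/(384\sqrt n)\bigr)^{2/3}&\text{if }K<n,\\ K&\text{if }K\ge n.\end{cases}
\]
The function $\psi$ is increasing, and $\psi(K)\ge K/(53\,n^{2/3})$.

\begin{theorem}\label{thm:p2}
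Given $G(n,m)$ and an integer $1\le K\le m$, one can compute in polynomial time a set $L$ of new edges such that $|L|\le\opt_K(G)$ and $\lambda(G+L)\ge\psi(K)$.
\end{theorem}

We first locate the weak parts of the graph. The uncrossing argument below is standard in connectivity augmentation; see~\cite{Frank}.

\begin{lemma}\label{lem:hit}
Let $Q$ be a set of nodes on one side of a bipartite graph, covered by some matching, and let $k\ge1$. One can find in polynomial time a set $T\subseteq Q$ for which the following hold:
\begin{enumerate}
\item $T$ meets every nonempty $X\subseteq Q$ with $|\cN(X)|<|X|+k$;
\item there are at least $|T|/k$ disjoint nonempty sets $X\subseteq Q$ with $|\cN(X)|\le|X|+k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\mu:Q\to\mathbb Z_{\ge0}$ \emph{feasible} if $g(X):=|\cN(X)|-|X|+\sum_{i\in X}\mu(i)$ is at least $k$ for all nonempty $X\subseteq Q$. To test this, give each $i\in Q$ a set of $\mu(i)$ new private neighbors. By Hall's theorem, $\mu$ is feasible if and only if, for each $i$, some matching covers $Q$ together with $k$ extra copies of $i$.

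The constant function $k$ is feasible. Decrease its values one unit at a time until $\mu$ is minimal, and let $T$ be the support of $\mu$. Item~1 follows from feasibility. Call a nonempty set $X$ \emph{tight} if $g(X)=k$. By minimality, every node of $T$ lies in a tight set. Since $g$ is submodular, the union of two intersecting tight sets is tight. The maximal tight sets are therefore disjoint and cover $T$. Each contains at most $k$ nodes of $T$, because $|\cN(X)|\ge|X|$. This proves item~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:p2}]
If $K\ge n$, raise to $K$ the degree of every row of smaller degree. By Lemma~\ref{lem:degree}, this solves P2 exactly. Assume now that $K<n$, and put $k:=\lfloor\psi(K)\rfloor$. It suffices to achieve $\lambda(G+L)>k$.

Let $L^*$ be an optimal solution for the target $K$, and let $p:=|L^*|$. Let $n-d$ be the size of a maximum matching of $G$, so that $d\le p$. Complete such a matching by $d$ new edges, and call the resulting graph $G_1$. If $k=0$, we are done. Otherwise,
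\begin{equation}\label{eq:Kk}
384\,k^{3/2}\sqrt n\le K<n,
\end{equation}
which implies $K\ge4k^2$ and $n\ge2k+1$.

\step{The spare budget.}
If $d\ge1$, any $p-d+1$ edges of $L^*$ form a blocker of $G+L^*$, so $p-d\ge K-1$. If $d=0$, apply Proposition~\ref{prop:test}. When it reports $\lambda(G)>k$, we return $L=\varnothing$. When it finds a blocker $F$, we have $|F|\le K/2$ by~\eqref{eq:Kk}, and $F\cup L^*$ is a blocker of $G+L^*$. In all remaining cases, therefore,
\begin{equation}\label{eq:spare}
p-d\ge K/2 .
\end{equation}

\step{Construction.}
Number the columns of $G_1$ as in Sec.~\ref{ssec:digraph}. Let $T\subseteq[m]$ be the union of the following sets:
\begin{enumerate}
\item the set given by Lemma~\ref{lem:hit} for the rows of $G_1$;
\item a set of $\min\{k,m-n\}$ unmatched columns;
\item only if $m-n<k$, the set given by Lemma~\ref{lem:hit} for the $n$ matched columns of $G_1$.
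\end{enumerate}
If necessary, enlarge $T$ to $2k+1$ elements. Order $T$ cyclically, and add to $\Gamma$ all missing arcs from each node of $T$ to its $2k$ successors. Arcs leaving nodes $i>n$ are already present, so each added arc joins a row and a column of $G$. Let $L$ consist of these edges and the $d$ edges added before.

\step{Resilience of $G+L$.}
Suppose that $(X,Y)$ is a Hall pair of $G+L$ with at most $k$ boundary edges. In $G_1$ we have $|\cN(X)|\le|Y|+k<|X|+k$, so there is $u\in T\cap X$.

We claim that $T$ also meets the nonempty set $Y^c:=[m]\setminus Y$. If $m-n\ge k$, this holds because $T$ has $k$ elements outside $[n]\supseteq X$, while $|Y\setminus X|<k$ by Lemma~\ref{lem:sep}. If $m-n<k$, then $T$ contains all unmatched columns, so we may assume that $Y^c\subseteq[n]$. The columns in $Y^c$ have at most $n-|X|+k<|Y^c|+k$ neighbors, and the claim follows from Lemma~\ref{lem:hit}. Choose $v\in T\setminus Y$.

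Let $(A,W,B)$ be the separation of Lemma~\ref{lem:sep}, for the digraph of $G+L$. Since $|W|<2k$, one of the $2k$ successors of $u$ lies in $A$, and one of the $2k$ predecessors of $v$ lies in $B$. But each node of $T\setminus W$ has an arc to the next node of $T\setminus W$ in the cyclic order. Some arc thus goes from $A$ to $B$, a contradiction.

\step{Size of $L$.}
Consider the disjoint sets of item~2 in one application of Lemma~\ref{lem:hit}. At most $4kn/K$ of them have $K/(4k)$ or more nodes. Each of the others contains a node whose degree in $G$ is at most $K/(4k)+k\le K/(2k)$.

Take any $k$ such nodes. They are either rows, or columns with $k>m-n$. In both cases the edges at these nodes form a blocker of $G+L^*$. At most $K/2$ of those edges belong to $G$, so at least $K/2$ belong to $L^*$. There are hence at most $k(2p/K+1)$ such nodes. Adding up over the at most two applications, we get
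\[
|T|\le2k\Bigl(\frac{4kn}K+\frac{2kp}K+k\Bigr)+3k+1\le\frac{k^2(14n+4p)}K ,
\]
where we used $K<n$. Finally, by $d\le n$, \eqref{eq:Kk} and~\eqref{eq:spare},
\[
|L|-d\le2k|T|\le\frac{k^3\bigl(36n+8(p-d)\bigr)}K\le\frac{36K+8(p-d)}{384^2}\le p-d .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:p3}
Suppose that the optimal value of P3 for $G(n,m)$ and budget $p$ is $K^*\ge1$. One can compute in polynomial time a set $L$ of at most $p$ new edges, and a number $\nu$, such that
\[
K^*\ge\lambda(G+L)\ge\nu\ge\psi(K^*)\ge K^*/(53\,n^{2/3}).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:p2} for $K=1,\dots,m$, and keep the largest $K$ for which $|L|\le p$. Since $\opt_{K^*}(G)\le p$, we have $K\ge K^*$. Take $\nu:=\lceil\psi(K)\rceil$.
\end{proof}

\subsection{Optimality of the guarantees under ETH}

\begin{theorem}\label{thm:hard}
Assume ETH, and let $\theta\in[0,1/3]$ and $0<\varepsilon_0<1/4$. No polynomial-time algorithm distinguishes, among graphs $G(n,n)$ with a perfect matching, those with $\lambda(G)\le n^{\theta+\varepsilon_0}$ from those with $\lambda(G)\ge n^{(1+3\theta)/2-\varepsilon_0}$.
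\end{theorem}

\begin{corollary}\label{cor:hard}
Assume ETH, and fix $\varepsilon>0$ and $C\ge1$. No polynomial-time algorithm does any of the following for all square patterns:
\begin{enumerate}
\item find a blocker of size $O(\lambda^{3/2-\varepsilon}\sqrt n)$;
\item find a blocker of size $O(\lambda^Cn^{1/2-\varepsilon})$;
\item estimate $\lambda(G)$, or the optimal value of P3, within a factor $n^{2/3-\varepsilon}$;
\item for $\theta,\varepsilon_0$ as in Theorem~\ref{thm:hard} and $K=\lceil n^{(1+3\theta)/2-\varepsilon_0}\rceil$, find a set $L$ with $|L|\le n^C\opt_K(G)$ and $\lambda(G+L)>n^{\theta+\varepsilon_0}$.
\end{enumerate}
\end{corollary}

\begin{proof}
For items 1 and 3, take $\theta=1/3$ and $\varepsilon_0$ small, and note that P3 with $p=0$ is P1. For item~2, take $\theta=0$. In item~4, $L$ is nonempty in the first case of Theorem~\ref{thm:hard} and empty in the second.
\end{proof}

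The rest of this subsection proves Theorem~\ref{thm:hard}, in two parts. The first turns a constraint system into a hypergraph, which has a very small dense set in the satisfiable case and no dense set of even moderate size in the other case. The second turns the hypergraph into a pattern. Dense subgraphs are a familiar source of hardness for interdiction~\cite{CZ}; the exponents here come from using blocks of two different sizes.

\step{Parameters.}
Fix a small rational $\varepsilon>0$, and an integer $t$ with $(1-\gamma)^t\le1/28$, where $\gamma$ is given by Lemma~\ref{lem:pih}. Take a system as in that lemma, and replace its constraints by the conjunctions of all ordered $t$-tuples of them. We obtain $d$ constraints, with $d$ bounded by a computable function of $r$. Each constraint $c$ involves a set $J_c\subseteq[r]$ of at most $2t$ variables. In the \emph{positive case}, some assignment satisfies all $d$ constraints. In the \emph{negative case}, every assignment satisfies at most $d/28$ of them.

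Choose a prime $q$ between $(\log_2|\Sigma|)^{3/\varepsilon}$ and twice this number, and put
\[
a:=\lceil\log_q|\Sigma|\rceil,\qquad D:=\lceil4ta/\varepsilon\rceil,\qquad N:=q^D,\qquad\eta:=1/(28r).
\]
By adding symbols that satisfy no constraint, we may assume that $|\Sigma|$ exceeds any prescribed computable function of $r$. As $|\Sigma|$ grows, $D\to\infty$ and $D=O(\log|\Sigma|)$. We may thus assume that
\begin{equation}\label{eq:params}
r\le\varepsilon D,\qquad7d\le N^{\varepsilon/2},\qquad32D^2q^{-\varepsilon}\le\eta .
\end{equation}
Also $|\Sigma|^{2t}\le N^{\varepsilon/2}$, and $N=|\Sigma|^{O(1)}$ with an exponent independent of $r$. Apply Lemma~\ref{lem:kt} with $\Delta=2D$ and $h=\lfloor q^{1-\varepsilon}\rfloor+1$, for which $2h\Delta^2\le\eta q/2$. For all $1\le b\le D$, all $\cF\subseteq\cP_{2D}$, and $S=\bigcup_{f\in\cF}\Lambda_b(f)$, it gives
\begin{equation}\label{eq:lossless}
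|S|\le q^{(1-\varepsilon)(b+1)}\quad\Longrightarrow\quad q|\cF|\le(1+\eta)|S| .
\end{equation}

In a hypergraph, possibly with repeated hyperedges, we write $e(S)$ for the number of hyperedges contained in $S$.

\begin{proposition}\label{prop:hyper}
One can construct in time $N^{O(1)}$ a hypergraph $(\Omega,\cH)$ with $|\Omega|=N$ and $|\cH|\le N^{1+\varepsilon}$ for which the following hold:
\begin{enumerate}
\item In the positive case, some nonempty $S\subseteq\Omega$ has $|S|\le N^\varepsilon$ and $e(S)\ge7d|S|$.
\item In the negative case, every $S\subseteq\Omega$ with $|S|\le N^{1-2\varepsilon}$ has $e(S)\le d|S|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $b:=D-r$ and $\Omega:=\F_q^r\times\cP_b$. Regard $\Sigma$ as a subset of $\cP_a$, and define $\phi(x,y):=\xi^bx\bmod(\xi-y)^b$ for $x\in\Sigma$ and $y\in\F_q$. For $J\subseteq[r]$, a partial assignment $x\in\Sigma^J$ and a point $\omega=(y,z)\in\Omega$, let
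\[
\Phi(\omega,x):=\Bigl\{\Bigl(y',\ z+\sum_{i\in J}\bigl(\phi(x_i,y_i')-\phi(x_i,y_i)\bigr)\Bigr)\ \Big|\ y'\in\F_q^r,\ y'_i=y_i\text{ for }i\notin J\Bigr\}.
\]
For fixed $x$, these sets have $q^{|J|}$ points each and partition $\Omega$, with $\omega\in\Phi(\omega,x)$. If $x$ is the union of partial assignments $x'$ and $x''$ with disjoint domains, then
\begin{equation}\label{eq:compose}
\Phi(\omega,x)=\bigcup_{\omega'\in\Phi(\omega,x'')}\Phi(\omega',x').
\end{equation}
For each constraint $c$, each $x\in\Sigma^{J_c}$ satisfying $c$, and each $\omega\in\Omega$, put seven copies of $\Phi(\omega,x)$ in $\cH$. Then $|\cH|\le7d|\Sigma|^{2t}N\le N^{1+\varepsilon}$. Writing $S[x]:=\{\omega\mid\Phi(\omega,x)\subseteq S\}$, which is a subset of $S$, we have
\begin{equation}\label{eq:eS}
e(S)=7\sum_c\ \sum_{x\text{ satisfies }c}|S[x]| .
\end{equation}

\step{Proof of item 1.}
Let $x^*\in\Sigma^{[r]}$ satisfy all constraints, and let $S:=\Phi(\omega,x^*)$ for any $\omega$. Then $|S|=q^r\le N^\varepsilon$, and $S[x]=S$ for every restriction $x$ of $x^*$. So $e(S)\ge7d|S|$.

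\step{Proof of item 2.}
Let $|S|\le N^{1-2\varepsilon}$. By~\eqref{eq:params}, this is at most $q^{(1-\varepsilon)(b+1)}$. For $i\in[r]$, let $m_i(\omega)$ be the number of $x\in\Sigma^{\{i\}}$ with $\omega\in S[x]$.

Fixing the coordinates $y_j$ with $j\ne i$ defines a slice of $\Omega$, which is a copy of $\F_q\times\cP_b$. In this slice, the sets $\Phi(\omega,x)$ with $x\in\Sigma^{\{i\}}$ are exactly the sets $\Lambda_b(z+\xi^bx_i)$ with $z\in\cP_b$. Distinct pairs $(z,x_i)$ give distinct polynomials in $\cP_{2D}$. Apply~\eqref{eq:lossless} to the polynomials whose set lies in $S$, and sum over the slices. We obtain
\[
\sum_\omega m_i(\omega)\le(1+\eta)\,|\{\omega\mid m_i(\omega)\ge1\}| .
\]
It follows that
\begin{equation}\label{eq:onevar}
\sum_{x\in\Sigma^{\{i\}}}|S[x]|\le(1+\eta)|S|,\qquad|\{\omega\mid m_i(\omega)\ge2\}|\le\eta|S| .
\end{equation}
By~\eqref{eq:compose}, $S[x]=(S[x'])[x'']$. Since~\eqref{eq:onevar} holds for every set of size at most $N^{1-2\varepsilon}$, induction on $|J|$ gives, for every such set,
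\begin{equation}\label{eq:manyvar}
\sum_{x\in\Sigma^J}|S[x]|\le(1+\eta)^{|J|}|S|\le2|S| .
\end{equation}

Let $S_c$ be the union of the sets $S[x]$ over all $x\in\Sigma^{J_c}$ that satisfy $c$. Each $S[x]$ is a union of sets $\Phi(\omega,x)$, so $S[x]\subseteq S_c[x]$ for these $x$. By~\eqref{eq:eS}, and~\eqref{eq:manyvar} applied to $S_c$, we get $e(S)\le14\sum_c|S_c|$.

By~\eqref{eq:onevar}, all but at most $r\eta|S|=|S|/28$ points $\omega\in S$ have $m_i(\omega)\le1$ for every $i$. Such a point defines an assignment: give variable $i$ the unique value counted by $m_i(\omega)$ if there is one, and any value otherwise. If $\omega\in S[x]$, this assignment extends $x$. It thus satisfies every $c$ with $\omega\in S_c$, so $\omega$ lies in at most $d/28$ of the sets $S_c$. The remaining points lie in at most $d$ of them. Hence $\sum_c|S_c|\le d|S|/14$, and $e(S)\le d|S|$.
\end{proof}

\step{From the hypergraph to a pattern.}
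Let $\ell=q^j$, for an integer $1\le j\le D/2$. Put $\Pi:=\F_q\times\cP_{D-j}$, so that $|\Pi|=qN/\ell\le N$. Fix a bijection $\omega\mapsto f_\omega$ from $\Omega$ to $\cP_D$, and call the $q$ elements of $\Lambda_{D-j}(f_\omega)\subseteq\Pi$ the \emph{parents} of $\omega$. For $I\subseteq\Pi$, let $S_I$ be the set of points whose parents all lie in $I$. By~\eqref{eq:lossless},
\begin{equation}\label{eq:parents}
|I|\le|\Pi|N^{-2\varepsilon}\quad\Longrightarrow\quad|S_I|\le2|I|/q\le N^{1-2\varepsilon}.
\end{equation}

A \emph{block} of \emph{size} $\rho$ and \emph{surplus} $\sigma$ is a complete bipartite graph with $\rho$ rows and $\rho+\sigma$ columns. A row is \emph{attached} to a block if it is joined to all columns of that block; in particular, the rows of a block are attached to it. The graph $G_\ell$ consists of the following parts:
\begin{enumerate}
\item A \emph{root block} of size $N\ell$ and surplus $\ell$. Every row of $G_\ell$ is attached to it.
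\item For each element of $\Pi$, a \emph{large block} of size $N$ and surplus $4d\ell/q$.
\item For each $\omega\in\Omega$, a \emph{small block} of size $\ell$ and surplus $d\ell$. Its rows are attached to the large blocks of the parents of $\omega$.
\item For each hyperedge, $\ell$ \emph{test rows}, each with a private column of degree one. They are attached to the small blocks of the points of the hyperedge, and to the large blocks of all parents of these points.
\end{enumerate}
Matching within the blocks and along the private edges gives a left-perfect matching.

\begin{proposition}\label{prop:pattern}
In the positive case, $\lambda(G_\ell)\le\ell N^{2\varepsilon}$. In the negative case, $\lambda(G_\ell)>\ell N^{1-2\varepsilon}$.
\end{proposition}

\begin{proof}
In the positive case, take $S$ from Proposition~\ref{prop:hyper}. Let $X$ and $Y$ be the rows and the columns of the root block, of the small blocks of $S$, and of the large blocks of their parents. Then
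\[
w:=|Y|-|X|+1\le\ell+d\ell|S|+4d\ell|S|+1\le7d\ell|S|\le\ell\,e(S).
\]
We can thus add to $X$ a set of $w$ test rows of hyperedges contained in $S$. This gives a Hall pair whose boundary consists of $w\le\ell N^{2\varepsilon}$ private edges.

In the negative case, suppose that a Hall pair $(X,Y)$ has $\kappa\le\ell N^{1-2\varepsilon}$ boundary edges. For a block $B$ of size $\rho_B$ and surplus $\sigma_B$, let $x_B$ be the number of its rows in $X$, let $w_B$ be the number of its columns outside $Y$, and let $\kappa_B$ be the number of boundary edges at its columns. Call $B$ \emph{active} if $w_B\le\rho_B$. The root block is active, since $X\ne\varnothing$ and $\kappa\le N\ell$.

If $B$ is active, then $(\rho_B-x_B)(\rho_B-w_B)\ge0$. Its contribution to $|X|-|Y|$ is therefore
\[
x_B+w_B-\rho_B-\sigma_B\le\frac{x_Bw_B}{\rho_B}-\sigma_B\le\frac{\kappa_B}{\rho_B}-\sigma_B .
\]
If $B$ is inactive, at most $\kappa_B/\rho_B$ rows of $X$ are attached to it. Now let $\cB$ be a family of blocks, all of size at least $\rho$. Call a row of $X$ \emph{free} if it belongs to no block of $\cB$, is attached to no inactive block of $\cB$, and is not a test row whose private column lies in $Y$. Summing the preceding bounds gives
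\begin{equation}\label{eq:blocks}
1\le|X|-|Y|\le\#\{\text{free rows}\}+\frac\kappa\rho-\sum_{B\in\cB\text{ active}}\sigma_B .
\end{equation}
Let $I\subseteq\Pi$ index the active large blocks. There are two cases.

\step{Case $|I|\le|\Pi|N^{-2\varepsilon}$.}
Let $\cB$ consist of the root block and the large blocks, with $\rho=N$. A free row belongs to the small block of a point of $S_I$, or is a test row of a hyperedge contained in $S_I$. By~\eqref{eq:parents} and Proposition~\ref{prop:hyper}, the number of free rows is at most
\[
\ell|S_I|+\ell\,e(S_I)\le2d\ell|S_I|\le(4d\ell/q)|I| .
\]
This is the total surplus of the active large blocks. Hence~\eqref{eq:blocks} gives $1\le\kappa/N-\ell\le0$, a contradiction.

\step{Case $|I|>|\Pi|N^{-2\varepsilon}$.}
Let $\cB$ consist of all blocks, with $\rho=\ell$, and let $S\subseteq\Omega$ index the active small blocks. A free row is a test row of a hyperedge contained in $S$, and its private edge is in the boundary. So there are at most $\min\{\ell\,e(S),\kappa\}$ free rows. This number is at most $d\ell|S|$, the total surplus of the active small blocks: use Proposition~\ref{prop:hyper} if $|S|\le N^{1-2\varepsilon}$, and the bound on $\kappa$ otherwise. Hence~\eqref{eq:blocks} gives
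\[
1\le\frac\kappa\ell-\frac{4d\ell}q|I|\le N^{1-2\varepsilon}-4dN^{1-2\varepsilon}<0,
\]
which is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Put $u:=2\theta/(1+\theta)\in[0,1/2]$. Since $q\le N^\varepsilon$, we can choose $j$ so that $\ell=N^{u+O(\varepsilon)}$. The number of columns of $G_\ell$ is
\[
m=(N+1)\ell+\Bigl(\frac{qN^2}\ell+4dN\Bigr)+(d+1)N\ell+|\cH|\ell .
\]
As $\ell^2\le N$, it lies between $N^2/\ell$ and $O(N^{2+\varepsilon}/\ell)$. Let $G$ be the square graph obtained from $G_\ell$ as in Lemma~\ref{lem:square}. It has a perfect matching, $\lambda(G)=\lambda(G_\ell)$, and it has $n=2m+1=N^{2-u+O(\varepsilon)}$ rows. Now
\[
\frac u{2-u}=\theta,\qquad\frac{1+u}{2-u}=\frac{1+3\theta}2 .
\]
By Proposition~\ref{prop:pattern}, $\lambda(G)\le n^{\theta+O(\varepsilon)}$ in the positive case, and $\lambda(G)\ge n^{(1+3\theta)/2-O(\varepsilon)}$ in the negative case, with absolute implied constants. Choose $\varepsilon$ small compared with $\varepsilon_0$. Including the enlargement of the alphabet, the construction takes time $g(r)|\Sigma|^{O(1)}$ for a computable $g$. A polynomial-time algorithm distinguishing the two cases would thus contradict Lemma~\ref{lem:pih}.
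\end{proof}

\section{Conclusion}

We have studied the three problems of~\cite{BCZ} for resilience rather than strong resilience. In polynomial time, one can either confirm that the rank survives any $k$ failures, or exhibit $O(k^{3/2}\sqrt n)$ failures that lower it. The same trade-off holds for design: the budget that an optimal solution needs to withstand $Ck^{3/2}\sqrt n$ failures, for an absolute constant $C$, lets an efficient algorithm withstand $k$. Under ETH, neither statement can be improved by a polynomial factor for any $k=n^\theta$ with $0\le\theta\le1/3$. We have not determined whether the same lower bounds follow from $\mathrm P\ne\mathrm{NP}$ alone, and for P3 our lower bound concerns only the optimal value.

\begin{thebibliography}{99}
\small
\bibitem{BCZ} M.-A. Belabbas, X. Chen, and D. Zelazo, ``On structural rank and resilience of sparsity patterns,'' arXiv:2107.11894, 2021.
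\bibitem{BHVY} R. C. Brigham, F. Harary, E. C. Violin, and J. Yellen, ``Perfect-matching preclusion,'' \emph{Congressus Numerantium}, vol.~174, 2005.
\bibitem{ZRP} R. Zenklusen, B. Ries, C. Picouleau, D. de Werra, M.-C. Costa, and C. Bentz, ``Blockers and transversals,'' \emph{Discrete Mathematics}, vol.~309, pp.~4306--4314, 2009.
\bibitem{LMMP} M. Lacroix, A. R. Mahjoub, S. Martin, and C. Picouleau, ``On the NP-completeness of the perfect matching free subgraph problem,'' \emph{Theoretical Computer Science}, vol.~423, 2012.
\bibitem{ZZ} Y. Zhang and T. Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.
\bibitem{LZ} R. Lin and H. Zhang, ``Fractional matching preclusion number of graphs,'' arXiv:1709.04188, 2017.
\bibitem{BTV} C. Bazgan, S. Toubaline, and D. Vanderpooten, ``Critical edges for the assignment problem: Complexity and exact resolution,'' \emph{Operations Research Letters}, vol.~41, 2013.
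\bibitem{CZ} S. R. Chestnut and R. Zenklusen, ``Hardness and approximation for network flow interdiction,'' arXiv:1511.02486, 2015.
\bibitem{HMS} F. Hommelsheim, M. M\"uhlenthaler, and O. Schaudt, ``How to secure matchings against edge failures,'' in \emph{Proc. STACS}, pp.~38:1--38:16, 2019.
\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, ``Parameterized inapproximability hypothesis under exponential time hypothesis,'' in \emph{Proc. STOC}, 2024.
\bibitem{KT} I. Kalev and A. Ta-Shma, ``Unbalanced expanders from multiplicity codes,'' in \emph{Proc. APPROX/RANDOM}, 2022.
\bibitem{JRST} T. Johnson, N. Robertson, P. D. Seymour, and R. Thomas, ``Directed tree-width,'' \emph{Journal of Combinatorial Theory, Series B}, vol.~82, 2001.
\bibitem{KaT} K. Kawarabayashi and M. Thorup, ``Deterministic edge connectivity in near-linear time,'' \emph{Journal of the ACM}, vol.~66, 2019.
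\bibitem{Frank} A. Frank, ``Augmenting graphs to meet edge-connectivity requirements,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~5, 1992.
\bibitem{KSS} H. Kaplan, M. Sharir, and E. Shustin, ``On lines and joints,'' \emph{Discrete \& Computational Geometry}, vol.~44, 2010.
\bibitem{Qui} R. Quilodr\'an, ``The joints problem in $\mathbb R^n$,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~23, 2010.
\end{thebibliography}

\appendix
\section*{Proof of Lemma~\ref{lem:kt}}

The argument uses the differential equation method of~\cite{KT}, arranged as in the proofs of the joints theorem~\cite{KSS,Qui}.

\begin{proof}
We may assume that $2h\Delta^2<q$. Call a point \emph{shared} if it lies in $\Lambda_b(f)$ for at least two $f\in\cF$. It suffices to show that a nonempty $\cF$ contains some $f$ for which $\Lambda_b(f)$ has fewer than $2h\Delta^2$ shared points. The lemma then follows by removing $f$ and using induction. Suppose that there is no such $f$.

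Since $b<q$, Taylor's formula lets us identify the point $(y,f\bmod(\xi-y)^b)$ with
\[
(y,f(y),f'(y),\dots,f^{(b-1)}(y))\in\F_q^{b+1}.
\]
There are fewer than $h^{b+1}$ shared points, so some nonzero polynomial of degree less than $h$ in each of $b+1$ variables vanishes on all of them. Among all nonzero polynomials $Q(\xi,Z_0,\dots,Z_{b-1})$ vanishing on the shared points, choose one of least total degree. This degree is less than $2h\Delta$. For $f\in\cF$, the polynomial $Q(\xi,f,\dots,f^{(b-1)})$ has degree less than $2h\Delta^2$ and at least $2h\Delta^2$ roots, so it is zero. In particular, $Q$ involves some variable $Z_j$. Take the largest such $j$. As $\deg Q<q$, the derivative $\partial Q/\partial Z_j$ is nonzero.

Consider a point with first coordinate $y$ that is shared by $f\ne g$. Then $f-g$ vanishes at $y$ to some order $\mu$ with $b\le\mu<q$. For $i\le j$, the difference $f^{(i)}-g^{(i)}$ vanishes at $y$ to order exactly $\mu-i$. Replacing the arguments of $Q$ one at a time, we obtain
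\[
0=Q(\xi,f,\dots,f^{(b-1)})-Q(\xi,g,\dots,g^{(b-1)})=\sum_{i=0}^jR_i(\xi)\bigl(f^{(i)}-g^{(i)}\bigr),
\]
where the $R_i$ are polynomials and $R_j(y)$ is the value of $\partial Q/\partial Z_j$ at the shared point. The terms with $i<j$ vanish at $y$ to order greater than $\mu-j$, so $R_j(y)=0$. Thus $\partial Q/\partial Z_j$ vanishes on all shared points, contrary to the minimality of $\deg Q$.
\end{proof}

\end{document}
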